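# A half-dimension bound for hidden convexity and for FJ conditions on pointed nonconvex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many explicit constraints a nonconvex geometric constraint set can carry before the Fritz John conditions, written with the polar of the contingent cone, cease to be necessary for optimality. The contingent cone is assumed to be pointed up to a linear subspace, so that it has a compact base. If the base is a topological manifold of dimension $d$ and of codimension at least two in its affine hull, the conditions can hold for all problems with $m$ inequality constraints only when $m\le d/2$. The bound is sharp. Among $C^2$ bases without boundary and of codimension at least three, $m=d/2$ is possible exactly for $m=1,2,4,8$. The same bounds govern strong duality for affine problems over compact manifolds, and they limit convexity theorems of Toeplitz–Hausdorff type. The main tool is a local van Kampen–Flores theorem for arbitrary convex bodies. We also prove that, on a locally conical set with such a contingent cone, the Fritz John conditions for $m$ inequalities imply those for any mixture of $m$ inequalities and equalities, with data continuous near the point and differentiable at it.

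**Keywords:** FJ conditions, KKT conditions, hidden convexity, strong duality, S-procedure, skeleton of a convex set.

**AMS subject classification:** 90C26, 90C46, 52A20, 53C42.

## 1 Introduction

Multiplier rules and duality theorems sometimes hold for nonconvex problems because an image of the problem is convex. This phenomenon is called hidden convexity. In its familiar instances it survives only a small number of constraints, and our purpose is to find how large that number can be.

Consider the problem

$$\min\{f(x):\ g_i(x)\le 0,\ i=1,\dots,r,\quad h_j(x)=0,\ j=1,\dots,p,\quad x\in X\},\tag{1.1}$$

where $X\subseteq\mathbb R^n$ and $m=r+p\ge1$. Let $\bar x$ be a local solution at which every $g_i$ is active; continuous inactive constraints may be discarded. The *sharp Fritz John (FJ) conditions* ask for $\lambda_0,\dots,\lambda_r\ge0$ and $\mu_1,\dots,\mu_p\in\mathbb R$, not all zero, such that

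$$\lambda_0\nabla f(\bar x)+\sum_{i=1}^r\lambda_i\nabla g_i(\bar x)+\sum_{j=1}^p\mu_j\nabla h_j(\bar x)\in[T(X;\bar x)]^*.\tag{1.2}$$

Here $T(X;\bar x)$ is the contingent cone and $^*$ denotes the positive polar. The case $\lambda_0=1$ gives the Karush–Kuhn–Tucker (KKT) conditions.

For closed $X$ and $C^1$ data, the rule always holds if the right-hand side is enlarged to the negative of the Mordukhovich normal cone [25]. The sharp form may fail. Flores-Bazán and Mastroeni [13] proved that, under a single inequality constraint, (1.2) holds at a local solution exactly when $F(T(X;\bar x))+\mathbb R^2_+$ is convex, where $F$ is the matrix of the two gradients. Hidden convexity is thus necessary as well as sufficient. This suggests asking what the validity of (1.2), for all problems with $m$ constraints, forces upon the set itself.

Most work on hidden convexity gives sufficient conditions. Examples are the theorems of Toeplitz–Hausdorff, Dines [10], Brickman [8] and Au-Yeung and Poon [3], the S-lemma [24], and the extreme point arguments of Dubins [11], Barvinok [6] and Pataki [23]. Topological criteria were given by Gutkin, Jonckheere and Karow [17] and, recently, by Chandrasekaran, Duff, Rodriguez and Shu [9].

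In the converse direction, Barov, Cobb and Dijkstra [5] bound from below the dimension of a set with convex projections, by showing that it contains low-dimensional faces of its convex hull. For a set of dimension $d$, arguments of this kind allow $m$ to be as large as $d$. Convex hypersurfaces do reach that value. We show that for manifolds of higher codimension the limit is half of it.

Suppose that $T(X;\bar x)$ is the sum of a linear subspace and a pointed cone with compact base $S$. When $S$ is a manifold, let $d$ be its dimension and put $c=\dim\operatorname{aff}S-d$. Assume that (1.2) is necessary for all $C^1$ problems with $m$ inequality constraints. We prove the following.

1. If $S$ is a topological manifold and $c\ge2$, then $m\le d/2$ (Theorem 4.2). The bound is sharp.
2. If $S$ is a $C^2$ manifold without boundary, $c\ge3$ and $m=d/2$, then $m\in\{1,2,4,8\}$ and $c\le m+2$ (Theorem 5.1). The real, complex, quaternionic and octonionic projective planes attain these values.
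3. If $X$ is conical at $\bar x$ (Definition 2.3), then (1.2) is also necessary for every problem (1.1) with $r+p=m$ whose data are differentiable at $\bar x$ and whose equality constraints are continuous near $\bar x$ (Theorem 3.2). This needs no constraint qualification and no regularity of $S$.

Examples 3.3 and 4.4 show that the third and the first assertions fail for general cones.

The first assertion rests on a non-embeddability theorem for skeleta of convex bodies (Theorem 4.1). For polytopes this is classical, through the van Kampen–Flores theorem; see [16, Chapter 11]. It does not extend by a simple passage to the limit, since the skeleta of approximating polytopes need not approach the skeleton of the body. Our proof applies the Borsuk–Ulam theorem to nearly opposite faces, in the spirit of Bajmóczy and Bárány [4]. It combines the constraint method of Gromov [15] and of Blagojević, Frick and Ziegler [7] with the Anderson–Klee estimate [1].

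The closest precedents for the second assertion are the codimension bounds of Kuiper [19, 20] and Thorbergsson [26] for tight embeddings, in particular of highly connected manifolds. We borrow their use of second fundamental forms and intersection numbers. Our hypothesis, however, gives neither tightness nor connectivity: it persists when any compact subset of the convex hull is added to $S$.

Section 2 collects definitions and facts about faces. Section 3 characterizes strong duality and the sharp FJ conditions under $m$ constraints. Section 4 proves the half-dimension bound, and Section 5 treats smooth bases and the case of equality. Section 6 gives applications to convex images and to the S-procedure.

## 2 Basic definitions and preliminary results

We write $\operatorname{co}A$, $\operatorname{aff}A$ and $\overline A$ for the convex hull, affine hull and closure of $A$. We also put $\operatorname{cone}A=\bigcup_{t\ge0}tA$ and $A^*=\{\xi:\langle\xi,a\rangle\ge0\ \forall a\in A\}$. The contingent cone $T(X;\bar x)$ consists of all limits of sequences $t_k(x_k-\bar x)$ with $t_k>0$, $x_k\in X$ and $x_k\to\bar x$. Differentiability is in the sense of Fréchet, and $\mathbb S^k$ is the unit sphere of $\mathbb R^{k+1}$.

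The *$m$-skeleton* $\operatorname{sk}_mC$ of a closed convex set $C$ is the union of its faces of dimension at most $m$. Equivalently, it is the set of points of $C$ that are not centres of $(m+1)$-dimensional balls contained in $C$. Consequently,

$$\text{if $E$ is affine of codimension at most $m$, the extreme points of $C\cap E$ lie in }\operatorname{sk}_mC.\tag{2.1}$$

For compact convex $C\subseteq\mathbb R^n$, let $P_C$ be the metric projection onto $C$, and put

$$C(\xi)=\operatorname*{argmax}_{x\in C}\langle\xi,x\rangle,\qquad \Sigma_m(C)=\{\xi\in\mathbb R^n:\dim C(\xi)>m\}.$$

The set $\Sigma_m(C)$ is invariant under positive scaling, and $C(\xi)\subseteq\operatorname{sk}_mC$ whenever $\xi\notin\Sigma_m(C)$.

We say that a set *has at most $q$ parameters* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^q$. For $q<0$ this means that it is empty. Parameters add under products and do not increase under locally Lipschitz maps. A subset of $\mathbb R^N$ with at most $N-1$ parameters has measure zero.

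Part (b) of the next lemma goes back to Anderson and Klee [1].

**Lemma 2.1.** *Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex.*

*(a) Let $\xi_k\to\xi$. Suppose that $x_k\in C(\xi_k)$, or that $x_k=P_C(\tau_k\xi_k)$ with $\tau_k\to+\infty$. Then every cluster point of $(x_k)$ belongs to $C(\xi)$.*

*(b) The set $\Sigma_m(C)$ has at most $n-m-1$ parameters.*

*(c) If $\Xi\subseteq\mathbb R^n$ has at most $m$ parameters, then $(\Xi+a)\cap\Sigma_m(C)=\emptyset$ for almost every $a\in\mathbb R^n$.*

*Proof.* (a) The point $P_C(\tau\xi)$ maximizes $\langle\xi,x\rangle-\|x\|^2/(2\tau)$ on $C$. In both cases it suffices to pass to the limit in the inequalities expressing maximality.

(b) Let $\xi\in\Sigma_m(C)$. The Lipschitz map $z\mapsto z-P_C(z)$ equals $\xi$ on $\xi+C(\xi)$. This convex set has dimension at least $m+1$, so its projection onto some $m+1$ coordinates has interior points. It therefore meets one of the countably many affine subspaces obtained by giving rational values to $m+1$ coordinates. The images of these subspaces cover $\Sigma_m(C)$.

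(c) The set $\Sigma_m(C)-\Xi$ has at most $n-1$ parameters. $\square$

By compactness, (a) yields uniform statements when $\xi$ ranges over a compact set, and we use it in that form as well.

**Theorem 2.2** (Asplund [2]). *If $C\subseteq\mathbb R^n$ is compact and convex and $m\ge0$, every point of $\operatorname{sk}_mC$ is a limit of points lying in faces $C(\xi)$ of dimension at most $m$. Here $\xi=0$ is allowed.*

**Definition 2.3.** A cone $T\subseteq\mathbb R^n$ has the *compact base* $S$ if

$$T=L+\operatorname{cone}S,$$

where $L$ is a linear subspace, $S\subseteq L^\perp$ is nonempty and compact, and $\langle\varphi,\cdot\rangle=1$ on $S$ for some $\varphi\in L^\perp$.

A set $X$ is *conical at* $\bar x\in X$ if there is a continuous map $\pi$, from a neighbourhood of $0$ in $T(X;\bar x)$ into $X$, with $\pi(v)=\bar x+v+o(\|v\|)$.

The cones with $L=\{0\}$ are the nonzero closed cones that are pointed in the sense of [13], that is, $\operatorname{co}T\cap(-\operatorname{co}T)=\{0\}$. The subspace $L$ accommodates free variables. A set is conical at $\bar x$ if a local diffeomorphism carries it onto a closed cone and sends $\bar x$ to the vertex.

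## 3 Strong duality and Fritz John conditions under $m$ constraints

We begin with affine problems over a compact set. The equivalence of (a)–(d) below combines standard separation with ideas found in [5, 11]. Assertion (e) shows that a set-valued form of the sufficient condition in [9] is generically necessary, once hidden convexity is required of all linear images.

**Theorem 3.1.** *Let $S\subseteq\mathbb R^n$ be nonempty and compact, and let $m\ge1$. The following assertions are equivalent.*

*(a) If affine functions $u_0,\dots,u_m$ are nowhere simultaneously negative on $S$, then $\sum_i\lambda_iu_i\ge0$ on $S$ for some $\lambda\in\mathbb R^{m+1}_+\setminus\{0\}$.*

*(b) If $u_0,\dots,u_m$ are affine and $u_1,\dots,u_m$ are simultaneously negative somewhere on $S$, there is $\lambda\in\mathbb R^m_+$ with*
$$\min\{u_0(x):x\in S,\ u_i(x)\le0,\ i\ge1\}=\min_{x\in S}\Big(u_0(x)+\sum_{i=1}^m\lambda_iu_i(x)\Big).$$

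*(c) $F(S)+\mathbb R^{m+1}_+$ is convex for every linear $F:\mathbb R^n\to\mathbb R^{m+1}$.*

*(d) $\operatorname{sk}_m(\operatorname{co}S)\subseteq S$.*

*(e) For almost every linear $F:\mathbb R^n\to\mathbb R^{m+1}$, all the sets $\operatorname{argmin}_{x\in S}\langle\lambda,Fx\rangle$, $\lambda\ne0$, are convex.*

*Proof.* Put $C=\operatorname{co}S$.

(a) $\Rightarrow$ (b): Subtract the optimal value from $u_0$ and apply (a). The strictly feasible point forces $\lambda_0>0$.

(b) $\Rightarrow$ (a): Take a minimal subfamily that is nowhere simultaneously negative on $S$, say $u_0,\dots,u_q$. The case $q=0$ is immediate. Otherwise, for small $\varepsilon>0$, apply (b) to the constraints $u_i+\varepsilon\le0$, $1\le i\le q$, repeating one of them if necessary. The optimal value is nonnegative, so $u_0+\sum_i\lambda_i(u_i+\varepsilon)\ge0$ on $S$. Divide by $1+\sum_i\lambda_i$ and let $\varepsilon\downarrow0$ along a subsequence.

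(a) $\Rightarrow$ (d): Suppose that (d) fails. By Theorem 2.2 there is $x\in C(\xi)\setminus S$ with $\dim C(\xi)\le m$. Choose a linear map $A:\mathbb R^n\to\mathbb R^m$ that is injective on $C(\xi)$. Let $w_0,\dots,w_m$ be the vertices of a simplex in $\mathbb R^m$ having $0$ in its interior, and put

$$u_i(y)=\langle\xi,x-y\rangle+\langle w_i,A(y-x)\rangle .$$

On $C$, the function $\max_iu_i$ is nonnegative and vanishes only at $x$. Hence it exceeds some $\varepsilon>0$ on $S$. By (a), a nontrivial nonnegative combination of the functions $u_i-\varepsilon$ is nonnegative on $S$, and therefore on $C$. But it is negative at $x$.

(d) $\Rightarrow$ (e): Consider the matrices $F$ such that $-F^\top\lambda\in\Sigma_m(C)$ for some $\lambda\ne0$. We may normalize so that some $\lambda_i=\pm1$. The $i$-th row of $F$ is then determined by the other $m$ rows, the other $m$ multipliers and a point of $\Sigma_m(C)$. These matrices have at most $mn+m+(n-m-1)=(m+1)n-1$ parameters, so they form a null set. For every other $F$, each face $C(-F^\top\lambda)$ lies in $S$ and thus equals the set of minimizers in (e).

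(e) $\Rightarrow$ (c): Let $F$ be as in (e). The face $C(-F^\top\lambda)$ is the convex hull of the corresponding minimizers in $S$, so it lies in $S$. Every boundary point of $F(C)$ in $\mathbb R^{m+1}$ therefore belongs to $F(S)$. Moving from a point of $F(C)$ in the direction $-(1,\dots,1)$ gives

$$F(C)\subseteq F(S)+\mathbb R^{m+1}_+ .$$

Since $S$ is compact, this inclusion passes to limits of $F$. It thus holds for every $F$, and it implies (c).

(c) $\Rightarrow$ (a): With $u=(u_0,\dots,u_m)$, separate $u(S)+\mathbb R^{m+1}_+$ from the open negative orthant. $\square$

We say that $S$ has *property $(H_m)$* when these assertions hold. It is invariant under affine isomorphisms of $\operatorname{aff}S$.

The next theorem transfers the property to problem (1.1). Its substantial part is (e): a condition that can be tested on inequalities controls nonlinear equations as well. The regularity asked of the data there is that of Halkin's multiplier rule [18].

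**Theorem 3.2.** *Let $\bar x\in X\subseteq\mathbb R^n$ and $m\ge1$, and suppose that $T=T(X;\bar x)$ has the compact base $S$. The following assertions are equivalent.*

*(a) Condition (1.2) holds for every problem (1.1) with $r=m$, $p=0$ and $C^1$ data that has $\bar x$ as a local solution.*

*(b) The same is true for data that are only differentiable at $\bar x$.*

*(c) $F(T)$ is convex for every linear $F:\mathbb R^n\to\mathbb R^{m+1}$.*

*(d) $S$ has property $(H_m)$.*

*If $X$ is conical at $\bar x$, they are also equivalent to the following.*

*(e) Condition (1.2) holds for every problem (1.1) with $r+p=m$ that has $\bar x$ as a local solution, provided the data are differentiable at $\bar x$ and the $h_j$ are continuous near $\bar x$.*

*Proof.* The implications (b) $\Rightarrow$ (a) and (e) $\Rightarrow$ (a) are trivial.

(a) $\Rightarrow$ (d): We use a construction of Gould–Tolle type [14]. Let $u_0,\dots,u_m$ be affine and nowhere simultaneously negative on $S$. There are $a_i\in L^\perp$ with $u_i=\langle a_i,\cdot\rangle$ on $S$. Then $\max_i\langle a_i,\cdot\rangle\ge0$ on $T$. By the definition of $T$, the nonnegative nondecreasing function

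$$\omega_0(t)=\sup\{-\max_i\langle a_i,x-\bar x\rangle:\ x\in X,\ \|x-\bar x\|\le t\}$$

is $o(t)$. Apply the averaging $\omega\mapsto t^{-1}\int_t^{2t}\omega$ twice, as in [25, Theorem 6.11], and add $t^2$. The result is a $C^1$ function $\omega$ with $\omega(0)=\omega'(0)=0$ and $\omega>\omega_0$ on $]0,+\infty[$. Set

$$f(x)=\langle a_0,x-\bar x\rangle+\omega(\|x-\bar x\|),\qquad g_i(x)=\langle a_i,x-\bar x\rangle+\omega(\|x-\bar x\|).$$

At every point of $X\setminus\{\bar x\}$ one of these functions is positive, so $\bar x$ solves (1.1). Condition (1.2) now yields Theorem 3.1(a).

(d) $\Rightarrow$ (c): The convex cone $C_0=\operatorname{cone}(\operatorname{co}S)$ is closed and pointed, and (d) gives $\operatorname{sk}_{m+1}C_0\subseteq\operatorname{cone}S$. For $y\in F(C_0)$, the set $C_0\cap F^{-1}(y)$ is closed, convex and contains no line, so it has an extreme point. By (2.1) this point lies in $\operatorname{cone}S$. Hence $F(T)=F(L)+F(C_0)$, which is convex.

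(c) $\Rightarrow$ (b): Let the rows of $F$ be the gradients at $\bar x$. By local optimality, $F(T)$ misses the open negative orthant. Separating the two convex sets gives (1.2).

(d) $\Rightarrow$ (e): Put $G=(f-f(\bar x),g,h)$ and $F=G'(\bar x)$, and let

$$Q=\mathbb R^{1+r}_+\times\mathbb R^p,\qquad Q_1=\{\lambda\in Q:\|\lambda\|\le1\},\qquad\Lambda=Q\cap\mathbb S^m .$$

With $B_L$ the closed unit ball of $L$, let $C=B_L+\operatorname{co}(S\cup\{0\})$. Then $0\in C$ and $T\subseteq\operatorname{cone}C$. Moreover $\operatorname{sk}_mC\subseteq T$. Indeed, a point of $C\setminus T$ has the form $l+ts$ with $l\in B_L$, $0<t\le1$ and $s\in(\operatorname{co}S)\setminus S$. By (d), it is the centre of an $(m+1)$-dimensional ball in $l+t\operatorname{co}S\subseteq C$.

Suppose that (1.2) fails. By compactness there is $\delta>0$ such that

$$\min_{v\in C}\langle\lambda,Fv\rangle\le-3\delta\qquad\forall\lambda\in\Lambda .$$

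The set $\Lambda$ has at most $m$ parameters. By Lemma 2.1 we can choose a small $a$ such that, for all $\lambda\in\Lambda$, the face $C(a-F^\top\lambda)$ lies in $T$ and $\langle\lambda,F\,\cdot\rangle\le-2\delta$ on it. Define

$$v_\tau(\lambda)=P_C\big(\tau(a-F^\top\lambda)\big),\qquad\lambda\in\Lambda,$$

and extend $v_\tau$ by positive homogeneity to a continuous map $Q_1\to C$. By Lemma 2.1(a), $\operatorname{dist}(v_\tau(\lambda),T)\to0$ uniformly on $Q_1$ as $\tau\to+\infty$. Also, for large $\tau$,

$$\langle\lambda,Fv_\tau(\lambda)\rangle\le-\delta\qquad\forall\lambda\in\Lambda.\tag{3.1}$$

Put $\varepsilon=\delta/(m+3)$. For every sufficiently small $t>0$ we have

$$\|t^{-1}G(\pi(tv))-Fv\|<\varepsilon\qquad\forall v\in T\cap C,\tag{3.2}$$

and $v\mapsto h(\pi(tv))$ is continuous on $T\cap C$. Fix such a $t$. Let $R(v)$ be the difference in (3.2) with its first $1+r$ components replaced by zero. By Tietze's theorem, $R$ extends continuously to $C$ with $\|R\|\le\varepsilon$. Let $e$ have its first $1+r$ components equal to one and the others zero, and set

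$$\Psi(v)=Fv+\varepsilon e+R(v).$$

Then $\|\Psi(v)-Fv\|<\delta$ on $C$.

Brouwer's theorem, applied to $\lambda\mapsto P_{Q_1}(\lambda+\Psi(v_\tau(\lambda)))$, gives $\lambda\in Q_1$ such that

$$\langle\Psi(v_\tau(\lambda)),\lambda'-\lambda\rangle\le0\qquad\forall\lambda'\in Q_1 .$$

If $\|\lambda\|=1$, the choice $\lambda'=0$ contradicts (3.1). Thus $\|\lambda\|<1$. Taking $\lambda'=\lambda+\eta$ with small $\eta\in Q$ shows that $\Psi(v_\tau(\lambda))\in-Q^*$.

Letting $\tau\to+\infty$, we obtain $v\in T\cap C$ with

$$\Psi(v)\in-Q^*=(-\mathbb R_+^{1+r})\times\{0\}.$$

Put $x=\pi(tv)\in X$. The last $p$ components give $h(x)=0$. The first $1+r$ components, together with (3.2), give $f(x)<f(\bar x)$ and $g_i(x)<0$. Since $t$ is arbitrarily small, $\bar x$ is not a local solution, a contradiction. $\square$

Under these assertions the KKT conditions hold whenever (1.2) has no solution with $\lambda_0=0$. This qualification involves only $[T(X;\bar x)]^*$.

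Neither of the two structural assumptions behind (e) can be omitted.

**Example 3.3** (No compact base). In $\mathbb R^3$ take $\bar x=0$ and the closed cone

$$X=T=\{|x_3|\ge x_1\}\cup\{x_2=x_1,\ x_3\ge0\}\cup\{x_2=-x_1,\ x_3\le0\}.$$

Along a line that misses the first piece, $x_1$ and $x_3$ are constant, so the line meets one of the other two pieces. Thus $T$ meets every line, and $F(T)=F(\mathbb R^3)$ for every linear $F:\mathbb R^3\to\mathbb R^2$. Assertion (c) therefore holds with $m=1$.

Now minimize $-x_1$ on $X$ subject to $x_3+x_1x_2=0$. No feasible point has $x_1>0$ and $|x_2|<1$, so $0$ is a local solution. The two gradients are independent and $T^*=\{0\}$. Hence (1.2) fails.

**Example 3.4** (A set that is not conical). Let $X=\{x\in\mathbb R^2:x_1^2\le|x_2|\le x_1\}$ and $\bar x=0$. The cone $T=\{|x_2|\le x_1\}$ is convex and pointed. The origin is the only feasible point of $\min\{-x_1:x_2=0,\ x\in X\}$. Yet $(-\lambda_0,\mu)\in T^*$ with $\lambda_0\ge0$ forces $\lambda_0=\mu=0$.

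## 4 The half-dimension bound

A set with property $(H_m)$ contains the $m$-skeleton of its convex hull. We now show that this skeleton, which may itself have dimension only $m$, needs much more room near every extreme point.

**Theorem 4.1.** *Let $C\subseteq\mathbb R^n$ be compact and convex with nonempty interior, and let $U$ be a neighbourhood of an extreme point of $C$. If*

$$0\le d<2m\qquad\text{and}\qquad d\le n-2,$$

*then no continuous map $\psi:U\cap\overline{\operatorname{sk}_mC}\to\mathbb R^d$ is injective.*

*Proof.* By Theorem 2.2 with $m=0$, there is $\xi\ne0$ such that $C(\xi)$ is a single point $x_0$ interior to $U$. For small $\varepsilon>0$ the cap

$$D=\{x\in C:\langle\xi,x\rangle\ge\langle\xi,x_0\rangle-\varepsilon\}$$

lies in $U$. It has nonempty interior. Put $Y=D\cap\overline{\operatorname{sk}_mC}$ and $\Gamma=\Sigma_m(C)+\mathbb R\xi$.

By Lemma 2.1(b), $\Gamma$ has at most $n-m$ parameters. It is invariant under positive scaling and under translation along $\xi$. If $x\in D(\eta)$, the convex KKT theorem, with Slater point $x_0$, gives $x\in C(\eta+s\xi)$ for some $s\ge0$. Therefore

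$$\eta\notin\Gamma\quad\Longrightarrow\quad D(\eta)\subseteq Y.\tag{4.1}$$

For $a\in\mathbb R^n$ and $B\in\mathbb R^{n\times(d+1)}$ define

$$\alpha(w)=\|z\|a+Bz+t\xi,\qquad w=(z,t)\in\mathbb S^{d+1}\subseteq\mathbb R^{d+1}\times\mathbb R .$$

We shall choose $(a,B)$ so that, for every $w\in\mathbb S^{d+1}$,

(i) the faces $D(\alpha(w))$ and $D(\alpha(-w))$ are disjoint;

(ii) at least one of them is contained in $Y$.

*Property (i) holds on a nonempty open set of pairs.* Since $d+2\le n$, there is $B_0$ for which $(z,t)\mapsto B_0z+t\xi$ is injective. Suppose that $x$ belongs to both faces. Adding the two maximality inequalities gives

$$\langle Bz+t\xi,\,y-y'\rangle\le\|z\|\,\langle a,\,2x-y-y'\rangle\le2\|a\|\operatorname{diam}D\qquad\forall y,y'\in D .$$

As $D$ contains a ball, the maximum of the left-hand side over $y,y'$ is bounded below by a positive constant, uniformly in $w$ and in $B$ near $B_0$. Hence (i) holds for all $(a,B)$ near $(0,B_0)$.

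*Property (ii) holds for almost every pair.* Call $(a,B)$ exceptional if there is $z\in\mathbb S^d$ with

$$a+Bz=\gamma\in\Gamma,\qquad a-Bz=\gamma'\in\Gamma .$$

Choose $i$ with $z_i\ne0$. Then $a=(\gamma+\gamma')/2$, and the $i$-th column of $B$ is a locally Lipschitz function of $\gamma$, $\gamma'$, $z$ and the other $d$ columns. The exceptional pairs therefore have at most

$$2(n-m)+d+nd$$

parameters. Because $d<2m$, this is less than $n(d+2)$, the dimension of the space of pairs. So the exceptional pairs form a null set.

Fix a nonexceptional pair satisfying (i), and let $w=(z,t)$. If $z\ne0$, the invariance of $\Gamma$ shows that $\alpha(w)$ or $\alpha(-w)$ lies outside $\Gamma$, and (4.1) applies. If $z=0$, one of the two faces is $D(\xi)=\{x_0\}\subseteq Y$. This proves (ii).

Finally, extend $\psi|_Y$ to a continuous map $\tilde\psi:D\to\mathbb R^d$, and put

$$\Phi=(\tilde\psi,\operatorname{dist}(\cdot,Y)):D\to\mathbb R^{d+1}.$$

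For each $\tau>0$, the Borsuk–Ulam theorem gives $w_\tau\in\mathbb S^{d+1}$ with

$$\Phi\big(P_D(\tau\alpha(w_\tau))\big)=\Phi\big(P_D(\tau\alpha(-w_\tau))\big).$$

Let $\tau\to+\infty$ along a subsequence. By Lemma 2.1(a) there are $w\in\mathbb S^{d+1}$, $x\in D(\alpha(w))$ and $y\in D(\alpha(-w))$ with $\Phi(x)=\Phi(y)$. By (i), $x\ne y$. By (ii), one of the two points lies in $Y$. They are equidistant from the closed set $Y$, so both lie in it. Thus $\psi(x)=\psi(y)$. $\square$

Our main result follows.

**Theorem 4.2.** *Let $S\subseteq\mathbb R^n$ be compact, with $\dim\operatorname{aff}S\ge d+2$. Suppose that some extreme point of $\operatorname{co}S$ has a neighbourhood in $S$ admitting a continuous injection into $\mathbb R^d$. This is the case if $S$ is a topological $d$-manifold, with or without boundary. Then the following hold for every integer $m>d/2$.*

*(a) Some problem over $S$, with an affine objective and $m$ affine inequality constraints, has a strictly feasible point and fails strong duality.*

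*(b) If $S$ is a compact base of $T(X;\bar x)$, some $C^1$ problem over $X$ with $m$ inequality constraints has $\bar x$ as a local solution and violates (1.2).*

*Proof.* Suppose that $S$ has property $(H_m)$. Being closed, $S$ contains the closure of $\operatorname{sk}_m(\operatorname{co}S)$. This contradicts Theorem 4.1, applied in $\operatorname{aff}S$. So $(H_m)$ fails, and Theorems 3.1 and 3.2 give (a) and (b). $\square$

The numerical hypotheses are optimal.

**Example 4.3.**

(i) Let $1\le m\le d/2$ and $S=\mathbb S^m\times\mathbb S^{d-m}\subseteq\mathbb R^{d+2}$. Its convex hull is a product of two balls, and every face other than a point of $S$ has dimension at least $m+1$. So $S$ has property $(H_m)$, and $d/2$ cannot be lowered.

(ii) The sphere $\mathbb S^d\subseteq\mathbb R^{d+1}$ has property $(H_m)$ for all $m\le d$. So the assumption on $\dim\operatorname{aff}S$ is needed.

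(iii) The $m$-skeleton of a simplex of any dimension has property $(H_m)$. Each of its points has a neighbourhood that is a cone over a complex of dimension at most $m-1$, and such a cone embeds in $\mathbb R^{2m}$. Thus at $d=2m$ local embeddability alone puts no bound on $\dim\operatorname{aff}S$.

For cones without a compact base, the bound fails even when the unit tangent directions form a smooth manifold.

**Example 4.4.** Let $n\ge2m+2$. For surjective $F:\mathbb R^n\to\mathbb R^{m+1}$ and $y\ne0$, the set

$$\{v\in\mathbb S^{n-1}:Fv=ty\text{ for some }t>0\}$$

is an open hemisphere of a great sphere of codimension $m$. These hemispheres form a compact family, namely one orbit of the orthogonal group. Each is met transversally by some round $m$-sphere, and the intersection persists under small rotations of either set.

Hence finitely many $m$-spheres meet all the hemispheres, and still do after being slightly rotated. Since $2m<n-1$, generic small rotations make them disjoint. Let $T$ be the cone over their union. Then $F(T)=F(\mathbb R^n)$ for every surjective $F:\mathbb R^n\to\mathbb R^{m+1}$. The same holds for every other linear $F$ into $\mathbb R^{m+1}$, because it factors through a surjective one.

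By separation, (1.2) is necessary at $0\in T$ for all problems with $m$ inequality constraints. Yet $T$ spans $\mathbb R^n$, and $T\cap\mathbb S^{n-1}$ is a smooth manifold of dimension only $m$.

## 5 The case of a smooth base

Smoothness limits the codimension as well as the number of constraints. In contrast with Example 4.3(iii), it leaves few possibilities at $m=d/2$.

**Theorem 5.1.** *Let $S\subseteq\mathbb R^n$ be a compact $C^2$ submanifold without boundary, of dimension $d\ge1$, and put $c=\dim\operatorname{aff}S-d$. Suppose that $S$ has property $(H_m)$ with $m\ge1$.*

*(a) We have $m\le d$ and $c\le(d-m+1)(d-m+2)/2$.*

*(b) If $d=2m$, then $c\le m+2$.*

*(c) If $d=2m$ and $c\ge3$, then $m\in\{1,2,4,8\}$.*

We first fix notation. We may assume that $\operatorname{aff}S=\mathbb R^n$, and we put $C=\operatorname{co}S$. Let $\nu_0$ be a point of $S$ of maximal norm. Then

$$\langle\nu_0,y-\nu_0\rangle\le-\tfrac12\|y-\nu_0\|^2\qquad\forall y\in S .$$

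Translate $S$ by $-\nu_0$, so that $C(\nu_0)=\{0\}$. Let $E$ and $N$ be the tangent and normal spaces at $0$. Then $\nu_0\in N\setminus\{0\}$ and $\dim N=c$.

Near $0$, the set $S$ is a graph $\{u+z(u):u\in E\}$, where $z$ is $C^2$ with values in $N$, $z(0)=0$ and $z'(0)=0$. For $\nu\in N$, let $H_\nu$ be the Hessian of $\langle\nu,z(\cdot)\rangle$ at $0$. The form $H_{\nu_0}$ is negative definite. After a linear change of coordinates in $E$, we have $H_{\nu_0}=-I$.

The next lemma turns partial second-order information into global optimality.

**Lemma 5.2.** *Let $\nu\in N$. If $H_\nu$ is negative definite on a subspace $W\subseteq E$ of codimension at most $m-1$ in $E$, then $\langle\nu,\cdot\rangle\le0$ on $C$.*

*Proof.* Let $A$ be the orthogonal projection of $\mathbb R^n$ onto $E\cap W^\perp$. By Taylor's formula, $\langle\nu,\cdot\rangle\le0$ on $S\cap\ker A$ near $0$. The compact convex sets

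$$C_\varepsilon=\{y\in C:\ Ay=0,\ \langle\nu_0,y\rangle=-\varepsilon\}$$

lie in any prescribed neighbourhood of $0$ once $\varepsilon>0$ is small. By (2.1) and $(H_m)$, their extreme points belong to $S$. Hence $\langle\nu,\cdot\rangle\le0$ on $C_\varepsilon$ for small $\varepsilon$. Every nonzero point of $C\cap\ker A$ has a positive multiple in such a set, so $\langle\nu,\cdot\rangle\le0$ on $C\cap\ker A$.

Separate the convex set $\{(\langle\nu,y\rangle,Ay):y\in C\}$ from the ray $]0,+\infty[\,\times\{0\}$. This gives $\lambda\ge0$ and $\mu\in E\cap W^\perp$, not both zero, with $\langle\lambda\nu+\mu,\cdot\rangle\le0$ on $C$. Differentiation along $S$ at $0$ yields $\mu=0$. Thus $\lambda>0$. $\square$

Part (c) uses two topological facts, with coefficients in $\mathbb Z_2$.

* **Wu's formula** [22, §11]. The Wu class $v$ and the Stiefel–Whitney class $w$ of a closed smooth $2m$-manifold satisfy $w=\operatorname{Sq}v$. Every $m$-dimensional homology class $\beta$ satisfies $\beta\cdot\beta=\langle v_m,\beta\rangle$.
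* **Milnor's theorem** [21]. If a real vector bundle over $\mathbb S^m$ has $w_m\ne0$, then $m\in\{1,2,4,8\}$.

*Proof of Theorem 5.1.* (a) Fix $W\subseteq E$ of dimension $\max\{d-m+1,0\}$. Suppose that the form $H_\nu$ vanishes on $W$. By Lemma 5.2, $\langle\nu_0+t\nu,\cdot\rangle\le0$ on $C$ for all $t\in\mathbb R$, whence $\nu=0$. So $\nu\mapsto H_\nu|_W$ is injective on $N$. Since $N\ne\{0\}$, both inequalities follow.

(b) For every $\nu\in N$, the largest eigenvalue of $H_\nu$ has multiplicity at least $m$. Otherwise, take $s$ slightly below that eigenvalue. The form $H_{\nu+s\nu_0}=H_\nu-sI$ then satisfies the hypothesis of Lemma 5.2, so $0$ maximizes $\langle\nu+s\nu_0,\cdot\rangle$ on $S$. This is impossible, because the form has a positive eigenvalue. Replacing $\nu$ by $-\nu$ gives the same bound for the smallest eigenvalue.

Let $N_0=\{\nu\in N:\operatorname{tr}H_\nu=0\}$, a space of dimension $c-1$. By the injectivity in (a), the formula $|\nu|^2=\operatorname{tr}(H_\nu^2)/d$ defines a Euclidean norm on $N_0$. Since $d=2m$, each nonzero $\nu\in N_0$ gives exactly two eigenvalues, each of multiplicity $m$, and they are opposite. Therefore

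$$H_\nu^2=|\nu|^2I\qquad\forall\nu\in N_0.\tag{5.1}$$

Assume $c\ge2$. Fix $\nu\in N_0$ with $|\nu|=1$, and $u\ne0$ with $H_\nu u=u$. If $\mu\in N_0$ is orthogonal to $\nu$ for this norm, polarization of (5.1) gives $H_\mu H_\nu=-H_\nu H_\mu$. So $\mu\mapsto H_\mu u$ maps a space of dimension $c-2$ into the $(-1)$-eigenspace of $H_\nu$. By (5.1) this map is injective. Hence $c-2\le m$.

(c) *Step 1: many disjoint caps.* Since $\dim N_0\ge2$, we can choose distinct $\mu_1,\dots,\mu_q\in N_0$ with $|\mu_i|=1$, where $q$ exceeds the cardinality of the $m$-th homology group of $S$ with coefficients in $\mathbb Z_2$. Choose $s\in\,]0,1[$ with $|\mu_i+\mu_k|<2s$ for $i\ne k$. Put

$$\xi_i=\mu_i+s\nu_0,\qquad E_i=\ker(H_{\mu_i}-I),\qquad S_i=\{y\in S:\langle\xi_i,y\rangle>0\}.$$

The form $H_{\xi_i}$ is positive definite on the $m$-dimensional space $E_i$. By (5.1), $H_{\xi_i+\xi_k}$ is negative definite for $i\ne k$. It follows that $E_i\cap E_k=\{0\}$. It also follows, by Lemma 5.2, that $S_i\cap S_k=\emptyset$.

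For small $\rho>0$, the disc

$$D_i=\{u+z(u):u\in E_i,\ \|u\|\le\rho\}$$

satisfies $D_i\setminus\{0\}\subseteq S_i$. Any two of these discs meet transversally at $0$.

*Step 2: for small $\rho$, the inclusion of $\partial D_i$ in $S_i$ is homotopic to a constant.* For $y\in S$, let $\nu(y)$ be the orthogonal projection of $\nu_0$ onto the normal space at $y$. It is a $C^1$ function of $y$.

For $y$ near $0$ we have $C(\nu(y))=\{y\}$. Indeed, the function $u\mapsto\langle\nu(y),u+z(u)\rangle$ is strictly concave on a fixed small ball, and has there a critical point corresponding to $y$. On the rest of $S$, the function $\langle\nu_0,\cdot\rangle$ is bounded above by a negative constant, so no maximizer of $\langle\nu(y),\cdot\rangle$ lies there. We take $\rho$ so small that this applies to all $y\in D_i$.

Consider the compact family

$$\eta(y,t)=(1-t)\nu(y)+t\xi_i,\qquad y\in\partial D_i,\quad t\in[0,1].$$

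It has at most $m$ parameters. Let $2\kappa>0$ be the minimum of $\langle\xi_i,\cdot\rangle$ on $\partial D_i$. We claim that

$$y'\in C(\eta(y,t))\quad\Longrightarrow\quad\langle\xi_i,y'\rangle\ge\langle\xi_i,y\rangle\ge2\kappa .$$

For $t=0$ we have $y'=y$. For $t>0$, combine $\langle\eta(y,t),y'-y\rangle\ge0$ with $\langle\nu(y),y'-y\rangle\le0$.

Let $R$ be a retraction of a neighbourhood of $S$ onto $S$. Choose $\varepsilon>0$ so that $R$ is defined on the open $\varepsilon$-neighbourhood $V$ of $\{y\in S:\langle\xi_i,y\rangle\ge\kappa\}$ and maps $V$ into $S_i$. By Lemma 2.1 and $(H_m)$, there is a small $a$ such that, for all $(y,t)$,

* the face $C(\eta(y,t)+a)$ lies in $S\cap\{\langle\xi_i,\cdot\rangle\ge\kappa\}$;
* the face $C(\nu(y)+a)$ lies within distance $\varepsilon/2$ of $y$.

For large $\tau$, the continuous map

$$\gamma(y,t)=P_C\big(\tau(\eta(y,t)+a)\big)$$

then takes values in $V$ and satisfies $\|\gamma(y,0)-y\|<\varepsilon$. The point $\gamma(y,1)$ does not depend on $y$. Precede $\gamma$ by the segments from $y$ to $\gamma(y,0)$, which lie in $V$, and compose with $R$. This is the required homotopy.

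*Step 3: a sphere with odd self-intersection.* By Step 2 there is a continuous map $\sigma_i:\mathbb S^m\to S$ that parametrizes $D_i$ on one hemisphere and sends the other into $S_i$. For $i\ne k$, the images of $\sigma_i$ and $\sigma_k$ meet only at $0$. Each map attains this point once, and the intersection is transversal. So their homology classes have intersection number $1$ modulo $2$.

By the choice of $q$, two of these classes coincide. Call the common class $\beta$, and let $\sigma$ be one of the two maps. Then $\beta\cdot\beta=1$, so $\sigma^*v_m\ne0$ by Wu's formula. The sphere $\mathbb S^m$ has no cohomology in degrees strictly between $0$ and $m$. Hence $w=\operatorname{Sq}v$ gives $\sigma^*w_m=\sigma^*v_m\ne0$. Milnor's theorem, applied to the pullback of the tangent bundle of $S$, completes the proof. $\square$

**Example 5.3** (The four projective planes). Let $\mathbb F$ be the reals, complex numbers, quaternions or octonions, and let $m=\dim_{\mathbb R}\mathbb F$. In the Jordan algebra of Hermitian $3\times3$ matrices over $\mathbb F$, let $S$ be the set of idempotents of trace one. It is a smooth closed manifold of dimension $2m$.

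Its convex hull is the trace-one section of the cone of squares, whose faces have dimensions $0$, $m+1$ and $3m+2$; see [12]. Thus $\operatorname{sk}_m(\operatorname{co}S)=S$, so $S$ has property $(H_m)$, and $c=m+2$. For $\mathbb F=\mathbb R$, Theorem 3.2(c) applied to $\operatorname{cone}S$ is the theorem of Dines in three variables.

Theorem 5.1 and Examples 4.3(i) and 5.3 determine the extremal dimension.

**Corollary 5.4.** *Among compact $C^2$ submanifolds $S$ without boundary, of dimension $2m$ and with property $(H_m)$, the largest value of $\dim\operatorname{aff}S$ is $3m+2$ if $m\in\{1,2,4,8\}$, and $2m+2$ for every other $m\ge1$.*

## 6 Further applications and concluding remarks

Theorems of Toeplitz–Hausdorff type assert that all linear images of a given manifold in $\mathbb R^k$ are convex. Our results bound the values of $k$ for which such a theorem can exist.

**Corollary 6.1.** *Let $S\subseteq\mathbb R^n$ be a compact topological $d$-manifold with $\operatorname{aff}S=\mathbb R^n$. Suppose that all its linear images in $\mathbb R^k$ are convex, where $k\ge2$.*

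*(a) If $n\ge d+2$, then $k\le d/2+1$.*

*(b) If $S$ is a $C^2$ submanifold without boundary, $n\ge d+3$ and $k=d/2+1$, then $d\in\{2,4,8,16\}$.*

*Proof.* By Theorem 3.1(c), $S$ has property $(H_{k-1})$. Apply Theorems 4.2 and 5.1. $\square$

Brickman's theorem [8] gives $k=2$ for the real projective plane. The results of Au-Yeung and Poon [3] give $k=3$ and $k=5$ for the complex and quaternionic planes. By (a), these values cannot be exceeded on any compact manifold of the same dimension and of codimension at least two in its affine hull.

The second application concerns the S-procedure. Let $V$ be a linear space of continuous functions on a compact space $Z$, containing the constants. We call $V$ *lossless for $m$ constraints* if every strictly feasible problem

$$\min\{f(x):g_i(x)\le0,\ i=1,\dots,m,\ x\in Z\},\qquad f,g_i\in V,$$

satisfies strong duality in the sense of Theorem 3.1(b).

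**Corollary 6.2.** *Let $Z$ be a compact topological manifold of dimension $d\ge1$, and let $V$ be lossless for $m\ge1$ constraints.*

*(a) If finitely many functions in $V$ separate the points of $Z$ and $m>d/2$, then $\dim V\le d+2$.*

*(b) Suppose that $Z$ is a $C^2$ manifold without boundary, that $V\subseteq C^2(Z)$, and that $V$ contains the components of a $C^2$ embedding of $Z$ in a Euclidean space. Then $\dim V\le(d+1)(d+2)/2$. If moreover $d=2m$, then $\dim V\le3m+3$ for $m\in\{1,2,4,8\}$, and $\dim V\le2m+3$ for all other $m$.*

*Proof.* Take any finite-dimensional subspace of $V$ containing the constants and the separating or embedding functions. Let $1,v_1,\dots,v_n$ be a basis of it. The map $(v_1,\dots,v_n)$ is a homeomorphism, respectively a $C^2$ embedding, of $Z$ onto a set $S$ with $\operatorname{aff}S=\mathbb R^n$. By Theorem 3.1(b), $S$ has property $(H_m)$. Theorems 4.2 and 5.1 bound $n+1$ as stated. $\square$

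The first bound in (b) is the dimension of the space of quadratic forms on $d$-dimensional real projective space, which is lossless for one constraint. Under the hypotheses of (b), no space satisfying the S-lemma is larger than this classical one.

### Conclusions

For contingent cones with a compact base, the validity of the sharp FJ conditions under $m$ inequality constraints is decided by the $m$-skeleton of the convex hull of the base. On conical sets the same criterion covers equality constraints. A base that is a manifold of codimension at least two supports at most half as many constraints as its dimension. For $C^2$ bases without boundary and of codimension at least three, equality occurs only in dimensions $2,4,8,16$.

Two questions remain. We have not classified the bases with $d=2m$ and $c=m+2$; it is natural to ask whether their convex hulls are projectively equivalent to those of Example 5.3. For cones without a compact base, Examples 3.3 and 4.4 show that both the passage to equality constraints and the half-dimension bound require additional hypotheses.
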